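# Universal adversarial patches are inevitable — A sharp, alphabet-free bound for data with independent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure makes every classifier vulnerable to an attacker who sees the input. It does not explain universal attacks, which are fixed before the input is drawn. We determine the size at which universal patches become unavoidable for data with $d$ independent features over arbitrary alphabets. Overwriting an $O(\log(1/\varepsilon)\log\log d/\log d)$ fraction of the features, with positions and values independent of the input, brings every classifier to within $\varepsilon$ of guessing. One distribution of patches does this for all classifiers at once. The bound is optimal up to an absolute constant, for every fixed small $\varepsilon$, already on the Boolean cube. As a consequence, every Boolean function on every product space has a coalition of $O_\varepsilon(d\log\log d/\log d)$ coordinates that forces a fixed output with probability $1-\varepsilon$.

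## 1. Introduction

A classifier can often be defeated by one modification, chosen in advance and applied to every input. Such *universal* attacks were first found as additive perturbations [19], and later as patches pasted on images [3] and token sequences inserted in text [24]. They matter in practice because the attacker never has to see the input.

For attackers who do see the input there is a general theory, based on concentration of measure [8, 12, 18, 22]. For example, if the $d$ features are independent, then changing $O(\sqrt d)$ of them flips any balanced classifier on most inputs, whatever the alphabets [18]. These arguments move each input in its own direction, and the survey [25, §4] notes that they do not readily extend to universal attacks. Existing theorems on universal attacks instead make assumptions on the classifier [7, 20, 23]. This leaves a basic question open:

> *Does every classifier admit a small universal attack, and how small can that attack be?*

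We answer it in the product-space setting of [18], where the size of an attack is the number of features it overwrites.

### 1.1 Main theorems — Inevitability and its exact scale

Throughout, $\ell=\log d/\log\log d$.

**(I) Theorem 2.1.** The critical size of a universal patch is $d/\ell$. At a large multiple of this size, no classifier does much better than guessing. At a small multiple, some balanced classifiers are almost unaffected by every patch.

Theorem 2.1 destroys the label but does not select the output. It is natural to ask whether patches prepared in advance can also do that.

**(II) Theorem 3.1.** Every binary classifier has a target label and a short list of small patches such that, on nearly every input, some patch in the list produces the target.

## 2. Main Results I — Every classifier has a universal patch

Let $\mu=\nu_1\otimes\dots\otimes\nu_d$ be a product probability measure on $\Omega=\Omega_1\times\dots\times\Omega_d$. A *classifier* is any measurable map from $\Omega$ to a finite set of labels. A *patch* $z$ consists of a set $S\subset[d]$ and values $z_i\in\Omega_i$ for $i\in S$. Its *size* is $|S|$. We write $x^z$ for the result of replacing $x_i$ by $z_i$ for all $i\in S$.

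**Theorem 2.1 (Universal patches are inevitable at scale $d/\ell$, and not below).** *There are absolute constants $c>0$ and $d_0$ such that the following hold.*

*(i) (Every classifier fails.) Let $d\ge d_0$ and $\ell^{-1/2}\le\tau\le\ell$. Let $(x,y)$ be a random pair in which $x$ has a product law and $y\in[K]$, where $K\le e^{c\ell}$. There is a random patch $z$ of size at most $\tau d/\ell$, independent of $(x,y)$, such that every classifier $\psi:\Omega\to[K]$ satisfies*
$$\mathbb P(\psi(x^z)=y)\le\max_a\mathbb P(y=a)+\Big(1-\frac1K\Big)\big(e^{-c\tau}+e^{-c\ell}\big).$$
*In particular, for each $\psi$ some fixed patch satisfies this bound.*

*(ii) (The scale is optimal.) Fix $\tau>0$. There are balanced binary classifiers $\psi_d$ on the uniform cube $\{-1,1\}^d$ such that, uniformly over all patches $z$ of size at most $\tau d/\ell$,*
$$\mathbb P(\psi_d(x^z)\ne\psi_d(x))\le\frac1\pi\arccos(e^{-\tau})+o(1)\qquad(d\to\infty).$$

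### 2.1 Interpreting Theorem 2.1

**(I) The two bounds match.** Let $\Phi_d(\tau)$ be the infimum, over product spaces and balanced binary classifiers $\psi$, of the best fooling rate $\mathbb P(\psi(x^z)\ne\psi(x))$ of a patch of size at most $\tau d/\ell$. Taking $y=\psi(x)$ gives
$$\tfrac12(1-e^{-c\tau})-o(1)\le\Phi_d(\tau)\le\tfrac1\pi\arccos(e^{-\tau})+o(1).$$
For fixed small $\varepsilon$ and large $d$, the size needed to guarantee a fooling rate of $1/2-\varepsilon$ is therefore $\Theta(\log(1/\varepsilon)\,d/\ell)$.

**(II) No defence avoids the attack.** The law of the patch depends only on the law of the data. The bound also holds for a classifier designed with full knowledge of the attack, and, by averaging, for randomised classifiers.

**(III) The alphabet is irrelevant.** A feature may be a real pixel, a token, an image tile or an entire training example. There is no assumption on tails or on the smallest probability of a symbol.

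**(IV) Concentration alone does not produce universal attacks.** Let $x$ be uniform on $[0,1]^d$ and let $\psi(x)=\operatorname{sign}\sum_i\cos(2\pi x_i)$. Adding a fixed vector $v$ changes the sum by a centred variable of variance $2\sum_i\sin^2(\pi v_i)$. By the central limit theorem, an *additive* perturbation of support $o(d)$, or of Euclidean norm $o(\sqrt d)$, has fooling rate $o(1)$. Overwriting $o(d)$ coordinates nevertheless defeats $\psi$.

**(V) Scope.** Our patches need not be contiguous, and the features must be independent. The constants are not practical, and we do not claim an efficient algorithm.

## 3. Main Results II — A short list of patches forces the output

**Theorem 3.1 (Forcing a label).** *There is an absolute constant $C$ with the following property. Let $d\ge16$ and $0<\varepsilon\le1/2$, let $\mu$ be any product measure, and let $\psi:\Omega\to\{0,1\}$ be a classifier. There are $b\in\{0,1\}$ and $n\le C\log(1/\varepsilon)$ patches $z_1,\dots,z_n$, each of size at most $C\log(1/\varepsilon)\,d/\ell$, such that*
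$$\mathbb P\big(\psi(x^{z_j})=b\text{ for some }j\big)\ge1-\varepsilon .$$

### 3.1 Consequence for influential coalitions

The coordinates used by these patches form a coalition of size
$$O\Big(\log^2(1/\varepsilon)\,\frac{d\log\log d}{\log d}\Big).$$
After seeing the other coordinates, this coalition can force the output $b$ with probability at least $1-\varepsilon$. The bound therefore applies to every one-round collective coin-flipping protocol, however long the messages are. If $\psi$ is monotone on $[0,1]^d$, the coalition can simply set all its coordinates to $b$. This is a quantitative form of a conjecture of Friedgut [10].

## 4. Connection to previous work

**(i) Universal attacks.** Moosavi-Dezfooli et al. [20] and Dohmatob, Guo and Goibert [7] obtain universal or low-dimensional additive attacks from conditions on the gradients, curvature or shape of the decision regions. Sutton et al. [23] explain universality in specific high-dimensional models. We know of no earlier $o(d)$ bound for universal patches that covers all classifiers, even on the Boolean cube.

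**(ii) Coalitions.** Kahn, Kalai and Linial [15] found coalitions of size $O_\varepsilon(d/\log d)$ on the uniform Boolean cube. Ajtai and Linial [1] showed that $\Omega(d/\log^2d)$ can be necessary. Filmus et al. [9] obtained sublinear coalitions for all product measures on $\{0,1\}^d$. To our knowledge, Friedgut's conjecture was first proved by Chattopadhyay and Gurumukhani [5], with an alphabet-free bound of $O_\varepsilon(d/\sqrt{\log d})$. We quote that result from memory and do not use it. Theorem 3.1 improves this bound to within a factor $\log\log d$ of [15]. Coalitions choose their values after seeing the input, so these results do not give Theorem 2.1.

**(iii) Rare configurations.** Separating rare influential configurations from a diffuse remainder is an idea found in Bourgain [2], Hatami [13], and Keevash, Lifshitz, Long and Minzer [17]. Our estimate (5.8) is a decoupled form of the fourth-moment inequality in [17].

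**(iv) Proof techniques.** Our tensor decomposition is related to that of Frieze and Kannan [11], and to the regularisation of polynomials by Kane [16] and by De and Servedio [6]. We adapt uncrossing, familiar from submodular functions, to keep the cost in degree $k$ down to $k^{O(k)}$. This is what gives the sharp scale. Integration by parts with errors controlled by contractions comes from normal approximation [4, 21].

## 5. Proofs of the main results

Theorem 2.1(i) and Theorem 3.1 follow from one statement.

**Proposition 5.1.** *Let $d,K,\tau$ be as in Theorem 2.1(i), and let $f\in L^2(\mu;\mathbb R^K)$ have mean zero and norm at most $1$. There is a random patch $z$ of size at most $\tau d/\ell$, independent of $x\sim\mu$, such that*
$$|\mathbb E\langle f(x),\varphi(x^z)\rangle|\le e^{-c\tau}+e^{-c\ell}$$
*for every measurable $\varphi$ with values in the Euclidean unit ball of $\mathbb R^K$.*

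Random overwriting removes the high-degree part of $f$. We hide the low-degree part by planting false evidence about it. Rare influential configurations are hidden among decoys. For the remainder, the attacker plants a faint copy of random symbols that it knows. It then tilts the other values according to those symbols, with a gain that compensates for their faintness.

### 5.1 Definitions and the key proposition

Until §5.5, the alphabets are finite and every symbol has positive probability. Put
$$X=\{(i,\omega):i\in[d],\ \omega\in\Omega_i\},\qquad m(i,\omega)=\nu_i(\omega),\qquad\mathcal H=L^2(X,m).$$
We also write $m$ for the product measure on a power of $X$. The $i$th *block* of $h\in\mathcal H$ is $h_i=h(i,\cdot)$. The projection $\Pi$ subtracts from each block its mean.

The sets $\mathcal D_s=\{h:\Pi h\ge-s\}$ are convex, and $\mathcal D_s+\mathcal D_t\subset\mathcal D_{s+t}$. For $\xi\in X$ let $e_\xi=\mathbf 1_{\{\xi\}}/m(\xi)$. Then $\langle e_\xi,h\rangle=h(\xi)$ and $e_\xi\in\mathcal D_1$.

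A *tensor* with a finite set $\mathcal L$ of *legs* is a function $Y:X^{\mathcal L}\to E$, where $E$ is a Euclidean space. Its $L^2$ norm is $\|Y\|$. For nonempty $V\subset\mathcal L$, let $\|Y\|_V$ be its operator norm as a map $L^2(X^V)\to L^2(X^{\mathcal L\setminus V};E)$. Sets used as such subscripts are always nonempty. The *peak* of $Y$ is
$$p(Y)=\max_{V\neq\emptyset}\ \max_{\xi\in X^V}\|Y(\xi,\cdot)\|.$$
We call $Y$ *centred* if it is fixed by $\Pi$ on each leg. Inserting $h\in\mathcal H$ in a leg means integrating that leg against $h$.

For $\varphi:\Omega\to[-1,1]$ define
$$g_\varphi(h)=\int\varphi(x)\prod_i\big(1+(\Pi h)_i(x_i)\big)\,d\mu(x).$$
This polynomial is affine in each block. Its derivative tensors are symmetric and centred. They are also *off-diagonal*, meaning that they vanish when two arguments lie in the same block.

Let $h=\Pi h\in\mathcal D_\delta$ with $\delta\le1/2$, and put $\mu_h=\bigotimes_i(1+h_i)\nu_i$. Consider functions $f_S(x_S)$, $S\subset[d]$, with mean zero in each of their variables. The functions $\tilde f_S=f_S/\prod_{i\in S}(1+h_i)$ have the same property under $\mu_h$. Hence they are orthogonal in $L^2(\mu_h)$, and
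$$\|\tilde f_S\|^2_{L^2(\mu_h)}\le(1-\delta)^{-|S|}\|f_S\|^2_{L^2(\mu)}.\tag{5.1}$$
Let $F_j$ be the symmetric off-diagonal tensor of order $j$ that equals $f_S/\sqrt{j!}$ on tuples whose blocks form the set $S$. Then
$$\|F_j\|^2=\sum_{|S|=j}\|f_S\|^2,\qquad\langle F_j,\nabla^jg_\varphi(h)\rangle=\sqrt{j!}\sum_{|S|=j}\int\varphi\tilde f_S\,d\mu_h.\tag{5.2}$$
Every symmetric, centred, off-diagonal tensor has the form $F_j$. Cauchy–Schwarz therefore gives
$$\|\nabla^jg_\varphi(h)\|^2\le2^jj!\qquad(h\in\mathcal D_{1/2}).\tag{5.3}$$

**Proposition 5.2.** *There are absolute constants $C_0,k_0$ such that the following holds for $k\ge k_0$. Let $\mathcal F$ be a family of at most $k2^k$ real, symmetric, off-diagonal tensors, of orders between $1$ and $k$. Suppose that each $F\in\mathcal F$ satisfies $\|F\|\le1$ and*
$$\|F\,\mathbf 1\{\xi_1\text{ lies in block }i\}\|^2\le\iota:=k^{-C_0k}\qquad\text{for all }i.$$
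*Then there is a random $h\in\mathcal D_{k^{-2}}$ such that*
$$|\mathbb E\langle F,\nabla^jg_\varphi(h)\rangle|\le4^{-k}\sqrt{j!}$$
*for every $F\in\mathcal F$ of order $j$ and every $\varphi:\Omega\to[-1,1]$.*

### 5.2 Three lemmas on decomposing tensors

In this subsection $k\ge100$, and tensors have at most $k$ legs.

Let $Y=\sum_q\alpha_qA_q\otimes B_q$ be a singular value decomposition across $U\subset\mathcal L$, with $A_q\in L^2(X^U)$. A *cut across $U$ at level $\varrho$* splits $Y$ into the *heavy part* $Q=\sum_{\alpha_q>\varrho}\alpha_qA_q\otimes B_q$ and the remainder $Y-Q$. A *descendant* of $Y$ is obtained by successive cuts, keeping one of the two parts each time. Its norm is at most $\|Y\|$. Sets $U$ and $V$ *cross* if $U\cap V$, $U\setminus V$ and $V\setminus U$ are all nonempty.

The first lemma describes the effect of a cut.

**Lemma 5.3.** *Let $Q$ be the heavy part of $Y$ across $U$ at level $\varrho$.*

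*(a) If $V$ does not cross $U$, then $\|Q\|_V\le\|Y\|_V$ and $\|Y-Q\|_V\le\|Y\|_V$.*

*(b) Let $Q'$ be obtained from $Q$ by applying a linear map on $L^2(X^U)$. Each of the following holds whenever its subscripts are nonempty:*
$$\|Q'\|_V\le\varrho^{-1}\|Q'\|_{U\setminus V}\|Q\|_{V\setminus U},\qquad\|Q'\|_V\le\varrho^{-1}\|Q'\|_{U\cap V}\|Q\|_{U\cup V}.$$

*(c) If $Y'$ descends from $Y$ by at most $n$ cuts at levels at least $\varrho$, and $p(Y)\le\varrho/(4n)$, then $p(Y')\le2p(Y)$.*

The second lemma lowers the operator norms across all proper subsets together. Fix a weight
$$w(s)=s^\gamma\Lambda^s,\qquad\gamma\ge|\mathcal L|+3\log_2k,\quad\Lambda\ge k^2.$$
Write $w(V)=w(|V|)$, $N_s(Y)=\max_{|V|\le s}\|Y\|_V/w(V)$, and $N(Y)=N_{|\mathcal L|}(Y)$.

**Lemma 5.4.** *Let $N(Y)\le\lambda$, let $0\le R\le k^2$ be an integer, and put $\lambda_t=2^{-t}\lambda$. Then $Y=Y_*+\sum_{t,U}Q_{t,U}$, where $0\le t<R$ and $\emptyset\ne U\subsetneq\mathcal L$. Every term descends from $Y$ by at most $2^kk^2$ cuts at levels at least $\lambda_{R-1}$, and:*

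*(a) $\|Y_*\|_V\le\lambda_Rw(V)$ for $V\subsetneq\mathcal L$;*

*(b) $Q_{t,U}$ is a heavy part across $U$ at level $\lambda_tw(U)/4$, and $\|Q_{t,U}\|_V\le2\lambda_tw(V)$ for $V\subset U$;*

*(c) every term $Y'$ satisfies $N_s(Y')\le2N_s(Y)$ for all $s$.*

The third lemma extends control from small sets of legs to all sets that omit one suitable leg.

**Lemma 5.5.** *Let $A$ have $r$ legs, $2\le r\le k$. Suppose that $\|A\|_V\le\lambda$ for all $V$, that $\|A\|_V\le\theta$ for $|V|\le r/2$, and that $\lambda\le2^{k^2}\theta$. Then $A$ is a sum of at most $k^{4r}$ descendants, each obtained by at most $2^kk^3$ cuts at levels at least $\theta$. Each such descendant $A'$ has a leg $i$ such that*
$$\|A'\|_V\le k^{7r}\lambda\ \text{ for all }V,\qquad\|A'\|_V\le k^{7r}\theta\ \text{ if }i\notin V.$$

#### 5.2.1 Proof of Lemma 5.3

Both $Q$ and $Y-Q$ arise from $Y$ by an orthogonal projection on $L^2(X^U)$. Both also arise by an orthogonal projection on $L^2(X^{\mathcal L\setminus U};E)$. If $V$ does not cross $U$, one of these projections acts on only one side of the matrix that defines $\|\cdot\|_V$. This proves (a).

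For (b), write $Q'=\sum_qA'_q\otimes B_q$. Let $a,b,c$ denote the variables in $U\cap V$, $U\setminus V$ and $V\setminus U$. Let $e$ denote the remaining variables together with the index of $E$. For unit test vectors $\eta,\zeta$ we must bound
$$\sum_q\int A'_q(a,b)\,B_q(c,e)\,\eta(a,c)\,\zeta(b,e).$$
Integrate $b$ and $c$ first, and apply Cauchy–Schwarz in $(q,a,e)$. Orthonormality of the $B_q$ and of the $A_q$ gives, respectively,
$$\sum_q\Big\|\int A'_q\zeta\,db\Big\|^2\le\|Q'\|_{U\setminus V}^2,\qquad\sum_q\alpha_q^2\Big\|\int B_q\eta\,dc\Big\|^2\le\|Q\|_{V\setminus U}^2.$$
Since $\alpha_q>\varrho$, the first inequality follows. Integrating $a$ and $e$ first gives the second in the same way.

For (c), if $V\subset U$ or $V\cap U=\emptyset$, the projections above show that a cut does not increase $\|Y(\xi_V,\cdot)\|$. For every other $V$, Cauchy–Schwarz in $q$ gives
$$\|Q(\xi_V,\cdot)\|\le\varrho^{-1}\|Q(\xi_{V\cap U},\cdot)\|\,\|Q(\xi_{V\setminus U},\cdot)\|\le p(Y)^2/\varrho.$$
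So one cut takes a peak $p$ to at most $p+p^2/\varrho$. By induction, each of the $n$ cuts adds at most $4p(Y)^2/\varrho\le p(Y)/n$. ∎

#### 5.2.2 Proof of Lemma 5.4

Round $t$ starts from a tensor $Y_t$ with $\|Y_t\|_V\le\lambda_tw(V)$ for all proper $V$, where $Y_0=Y$. Visit each nonempty proper $U$ once. Cut the current tensor across $U$ at level $\lambda_tw(U)/4$, and set the heavy part $Q_{t,U}$ aside.

Put $n_s=N_s(Y_t)$. We claim that, for every $V$,
$$\sum_{U\text{ crossing }V}\|Q_{t,U}\|_V\le48k^{-3}n_{|V|}w(V).\tag{5.4}$$
We argue by induction over the cuts of the round. As long as (5.4) holds for the cuts already made, Lemma 5.3(a) bounds the current tensor by $2n_{|V'|}w(V')$ across every $V'$. This is at most $2\lambda_tw(V')$ when $V'$ is proper.

Let $U$ cross $V$, and now let $a,b,c$ be the sizes of $U\cap V$, $U\setminus V$ and $V\setminus U$. By Lemma 5.3(a) and (b), the ratio $\|Q_{t,U}\|_V/(16n_{|V|}w(V))$ is at most
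$$\frac{w(b)w(c)}{w(U)w(V)}=\Lambda^{-2a}\Big(\frac{bc}{(a+b)(a+c)}\Big)^\gamma.\tag{5.5}$$
If $U\cup V\ne\mathcal L$, the ratio is also at most
$$\frac{w(a)w(a+b+c)}{w(U)w(V)}=\Big(\frac{a(a+b+c)}{(a+b)(a+c)}\Big)^\gamma.\tag{5.6}$$

The two fractions in parentheses sum to $1$. Hence the sets $U$ with $U\cup V\ne\mathcal L$ contribute at most $2^{|\mathcal L|-\gamma}\le k^{-3}$ to the sum of the ratios. A set with $U\cup V=\mathcal L$ is determined by $U\cap V$. By (5.5), these sets contribute at most $\sum_{a\ge1}k^a\Lambda^{-2a}\le2k^{-3}$. This proves (5.4).

Just after the cut across a proper set $V$, the norm across $V$ is at most $\lambda_tw(V)/4$. By (5.4), it is at most $\lambda_tw(V)/2$ at the end of the round. So the next round can start, and (a) and (b) hold with $Y_*=Y_R$.

Finally, Lemma 5.3(a) and (5.4) show that every tensor produced in round $t$ has $N_s\le(1+48k^{-3})n_s$. Since $(1+48k^{-3})^{k^2}\le2$, we obtain (c). ∎

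#### 5.2.3 Proof of Lemma 5.5

Take $s=\lfloor r/2\rfloor$, $\gamma=r+3\log_2k$ and $\Lambda=k^2$. Then $1\le w\le k^{6r}$ on $[r]$. It suffices to prove the following claim by induction on $n$, for $s<n\le r$.

**Claim.** *Let $Y$ have $n$ legs, with $N(Y)\le\lambda$, $N_s(Y)\le\theta$ and $\lambda\le2^{k^2}\theta$. Then $Y$ is a sum of at most $k^{4n}$ descendants, each obtained by at most $n2^kk^2$ cuts at levels at least $\theta$. Each descendant $Y'$ satisfies $N(Y')\le16^n\lambda$, and has a leg $i$ with $\|Y'\|_V\le16^n\theta w(V)$ whenever $i\notin V$.*

Apply Lemma 5.4 with the least $R\ge0$ for which $\lambda_R\le8\theta$. The term $Y_*$ satisfies the required bounds with any leg $i$. For $t<R$ we have $\lambda_t/4>2\theta$, so Lemma 5.4(b) and (c) force $Q_{t,U}=0$ when $|U|\le s$. This proves the case $n=s+1$.

Now let $Q=Q_{t,U}$ with $s<u=|U|<n$. Regard $Q$ as a tensor with legs $U$, by absorbing the other legs into its value space. Apply the induction hypothesis with parameters $2\lambda_t$ and $2\theta$. This writes $Q$ as a sum of descendants $Q'$, each with a leg $i\in U$, that satisfy the required bounds for $V\subset U$.

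Each $Q'$ arises from $Q$ by linear maps on the legs $U$. Moreover, $\|Q'\|_{U'}\le2\cdot16^u\lambda_tw(U)$ for $U'\subset U$. For $V\not\subset U$, Lemma 5.3(b) therefore gives
$$\|Q'\|_V\le8\cdot16^u\|Q\|_{V'},\qquad V'=\begin{cases}V&\text{if }U\subset V,\\V\setminus U&\text{otherwise.}\end{cases}$$
By Lemma 5.4(c), $\|Q\|_{V'}\le2\lambda w(V)$. If $i\notin V$, then $V'=V\setminus U$ has at most $r-s-1\le s$ elements, so $\|Q\|_{V'}\le2\theta w(V)$. Both required bounds follow because $u+1\le n$.

The number of terms is at most $1+k^2\sum_{e\ge1}k^ek^{4(n-e)}\le k^{4n}$. ∎

### 5.3 Hiding a tensor with small peak and small operator norms

**Lemma 5.6.** *There is an absolute constant $C_1$ such that the following holds. Let $A=(A_q)_{q\le n}:X^r\to\mathbb R^n$ be centred, with*
$$\|A\|_{[r]}\le b,\qquad\|A\|_V\le\theta\ \text{ for }V\subset[r-1],\qquad p(A)\le p\le1.$$
*Let $0<\sigma<1$, $T\ge1$ and $H=\max(T,\sigma^{-r},6^r,\|A\|)$. There is a random $h\in\mathcal D_{(r+1)\sigma}$ such that*
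$$\Big|\mathbb E\sum_q\alpha_q\langle A_q,\nabla^rG_q(h)\rangle\Big|\le M\big(T^{-1}+r2^rT\sigma^{-2r}b\theta+H^{C_1}\sqrt p\big)\tag{5.7}$$
*whenever $\sum_q\alpha_q^2\le1$ and $G:\mathcal H\to\mathbb R^n$ is affine in each block, with $\|\nabla^eG\|\le M$ on $\mathcal D_{(r+1)\sigma}$ for $0\le e\le r+2$.*

*Proof.* In this proof, $\lesssim$ hides an absolute power of $H$. Put $A^\alpha=(\alpha_qA_q)_q$. Then $\|A^\alpha\|\le\min(b,\|A\|)$ and $p(A^\alpha)\le p$.

**The construction.** A *source* is a vector $W=\sum_ie_{(i,\omega_i)}$ with $\omega\sim\mu$. It lies in $\mathcal D_1$. Take independent sources $W_1,\dots,W_{r-1}$ and independent standard Gaussians $t_q$. Define
$$Z=\sum_qt_qA_q,\qquad\kappa=T\sigma^{-(r-1)},\qquad u=\kappa Z(W_1,\dots,W_{r-1},\cdot),$$
$$h=\sigma\sum_{l<r}W_l+\operatorname{clip}(u),$$
where $\operatorname{clip}$ truncates pointwise to $[-\sigma,\sigma]$. Then $h\in\mathcal D_{(r+1)\sigma}$.

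**Fourth moments.** Inserting an independent source in a centred leg preserves the expected squared norm. For independent centred vectors $\chi_i$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\chi_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\chi_i\|^2\Big)^2+\sum_i\mathbb E\|\chi_i\|^4.$$
Let $B$ be a centred tensor with $r$ legs. Fix one leg at $\xi$, insert independent sources in some of the others, and call the result $\widehat B(\xi)$. Applying the last inequality to one source at a time yields
$$\int\mathbb E\|\widehat B(\xi)\|^4dm\le3^r\sum_{V\ne\emptyset}\int\|B(\xi_V,\cdot)\|^4dm\le6^rp(B)^2\|B\|^2.\tag{5.8}$$
This is $\lesssim p^2$ for $B=A$ and $B=A^\alpha$. The left side is also $\lesssim p^2$ for $B=\kappa Z$, because $\mathbb E\|\sum_qt_qv_q\|^4\le3(\sum_q\|v_q\|^2)^2$ for fixed vectors $v_q$. In particular, $\mathbb E\int u^4dm\lesssim p^2$.

For $0\le l<r$ define
$$I_l=\sigma^{-l}\,\mathbb E\langle A^\alpha(W_1,\dots,W_l,\cdot),\nabla^{r-l}G(h)\rangle.$$
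We must bound $I_0$. We first bound $I_{r-1}$ and then compare consecutive terms.

**The last term.** Write $\widehat A=A^\alpha(W_1,\dots,W_{r-1},\cdot)$. Gaussian integration by parts gives
$$\kappa\,\mathbb E\langle\mathbf 1\{|u|<\sigma\}\widehat A,\nabla G(h)\rangle=\mathbb E\sum_q\alpha_qt_qG_q(h).$$
The right side is at most $M$ in absolute value. By Cauchy–Schwarz and (5.8),
$$\mathbb E\|\mathbf 1\{|u|\ge\sigma\}\widehat A\|^2\le\sigma^{-2}\,\mathbb E\int u^2|\widehat A|^2dm\lesssim p^2.$$
Hence $|I_{r-1}|\le M(T^{-1}+H^{O(1)}p)$.

**Consecutive terms.** Fix $1\le l<r$. Write $W_l=\sum_ie_{(i,\omega_i)}$ and $\Gamma=\nabla^{r-l}G$, and put
$$a(\xi)=A^\alpha(W_1,\dots,W_{l-1},\xi,\cdot),$$
$$v(\xi)=\kappa Z(W_1,\dots,W_{l-1},\xi,W_{l+1},\dots,W_{r-1},\cdot).$$
Let $a_i=a(i,\omega_i)$ and $v_i=v(i,\omega_i)$. Then $u=\sum_iv_i$ and $\sigma^lI_l=\sum_i\mathbb E\langle a_i,\Gamma(h)\rangle$. With $V_4=\sum_i\|v_i\|^4$, we have
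$$\mathbb E\|a\|^2=\mathbb E\sum_i\|a_i\|^2\lesssim1,\qquad\mathbb EV_4\lesssim p^2.$$

Let $h^i$ be $h$ with $u$ replaced by $u-v_i$, and put $\Delta_i=h-h^i$. Pointwise on $X$,
$$|\Delta_i|\le|v_i|,\qquad|\Delta_i-v_i|\le|v_i|(|u|+|v_i|)/\sigma.$$
Given everything except $W_l$, the $v_i$ are independent and centred. So $\mathbb E(\sum_iv_i^2)^2\le\mathbb Eu^4$ pointwise, and
$$\mathbb E\sum_i\|\Delta_i-v_i\|^2\le4\sigma^{-2}\,\mathbb E\int u^4dm\lesssim p^2.\tag{5.9}$$
We split $\Gamma(h)$ as $\Gamma(h^i)+(\Gamma(h)-\Gamma(h^i))$. The segment from $h$ to $h^i$ lies in $\mathcal D_{(r+1)\sigma}$, so Taylor's theorem applies with the bound $M$.

*First part.* The vector $h^i$ depends on $\omega_i$ only through the summand $\sigma e_{(i,\omega_i)}$. Since $\Gamma$ is affine in block $i$ and $a$ is centred, we have exactly
$$\mathbb E\langle a_i,\Gamma(h^i)\rangle=\sigma\,\mathbb E\langle a^{[i]},\nabla_i\Gamma(h^i)\rangle.$$
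Here $a^{[i]}$ and $\nabla_i\Gamma$ are the restrictions of $a$ and $\nabla\Gamma$ to block $i$. Replacing each $h^i$ by $h$ changes the sum of the inner products on the right by at most
$$\sum_i\|a^{[i]}\|\big(\|\nabla\nabla_i\Gamma(h)\|\,\|v_i\|+M\|v_i\|^2\big)\le M\|a\|\big(V_4^{1/4}+V_4^{1/2}\big).$$
We used $\sum_i\|\nabla\nabla_i\Gamma(h)\|^2\le M^2$. The first part is therefore $\sigma\,\mathbb E\langle a,\nabla\Gamma(h)\rangle=\sigma^lI_{l-1}$, up to an error $\lesssim M\sqrt p$.

*Second part.* The sum $\sum_i\langle a_i,\Gamma(h)-\Gamma(h^i)\rangle$ differs from $\langle\sum_ia_i\otimes v_i,\nabla\Gamma(h)\rangle$ by at most
$$M\sum_i\|a_i\|\big(\|\Delta_i-v_i\|+\|v_i\|^2\big).$$
By Cauchy–Schwarz and (5.9), this has expectation $\lesssim Mp$.

Given everything except $W_l$, the tensor $\sum_ia_i\otimes v_i$ has mean $D=\int a\otimes v\,dm$. Its conditional variance is at most $\int\|a(\xi)\|^2\|v(\xi)\|^2dm$, which has expectation $\lesssim p^2$ by (5.8). It remains to bound $D$. Averaging over the $t_q$ and over the sources after $W_l$ gives
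$$\mathbb E\|D\|^2=\kappa^2\,\mathbb E\Big\|\int A^\alpha(W_1,\dots,W_{l-1},\xi,\cdot)\otimes A(W_1,\dots,W_{l-1},\xi,\cdot)\,dm(\xi)\Big\|^2.$$

For a centred tensor $\beta$ with two legs, separating equal from distinct blocks gives
$$\mathbb E\|\beta(W,W)\|^2\le\Big\|\int\beta(\xi,\xi)\,dm\Big\|^2+\int\|\beta(\xi,\xi)\|^2dm+2\|\beta\|^2.$$
Apply this to $W_1,\dots,W_{l-1}$ in turn. The resulting terms have total weight $4^{l-1}$, and they are of two kinds.

- A term that never uses the middle summand is the squared norm of a contraction of $A^\alpha$ with $A$ over a set $V$ with $l\in V\subset[l]$. It is at most $\|A^\alpha\|^2\|A\|_V^2\le b^2\theta^2$.
- A term that uses the middle summand on a nonempty set $V$ of legs is at most $\int\|A^\alpha(\xi_V,\cdot)\|^2\|A(\xi_V,\cdot)\|^2dm\lesssim p^2$.

Thus $\mathbb E\|D\|\le\kappa2^rb\theta+H^{O(1)}p$. Combining the two parts gives
$$|I_l-I_{l-1}|\le M\big(2^rT\sigma^{-2r}b\theta+H^{O(1)}\sqrt p\big).$$
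Summing over $l$ proves (5.7). ∎

### 5.4 Proof of Proposition 5.2

Let $k$ be large, $\sigma=k^{-4}$ and $T=32^k$. A threshold $p_0=k^{-O(k)}$ is fixed in Step 3, and $C_0$ is fixed afterwards, in Step 4. For a tensor of order $j$ put $M=2^k\sqrt{j!}$. By (5.3), $M$ bounds all derivatives of $g_\varphi$ of order at most $j+2$ on $\mathcal D_{1/2}$.

We construct independent random vectors $h^{(0)}\in\mathcal D_\sigma$ and $h^{(r)}\in\mathcal D_{(r+1)\sigma}$ for $1\le r\le k$, none of which depends on $\varphi$. Their sum $h$ lies in $\mathcal D_{k^{-2}}$. When we analyse one summand, we condition on the others and write $g$ for the corresponding translate of $g_\varphi$.

**Step 1: Separating the influential tuples.** Call $\xi\in X^u$, $1\le u\le k$, *influential* if $\|F(\xi,\cdot)\|>p_0$ for some $F\in\mathcal F$ of order at least $u$. The entries of such a tuple lie in distinct blocks. By Markov's inequality, the influential tuples have total mass at most $\beta=k^22^k/p_0^2$. Those that meet a given block have mass at most $\beta k\iota$.

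Let $F^\flat$ be the restriction of $F$ to the tuples with no influential subtuple. Then $p(F^\flat)\le p_0$. Assigning every other tuple to one of its influential subtuples gives
$$F=F^\flat+\sum_{\emptyset\ne U\subset[j]}F^U.$$
All terms have norm at most $1$, and $F^U$ vanishes unless $\xi_U$ is influential.

**Step 2: Factoring $F^\flat$.** Apply Lemma 5.4 to each $F^\flat$ with
$$w(s)=s^{64k}k^{64s},\qquad\lambda=1,\qquad R=\lceil\log_2w(k)\rceil\le k^2.$$
Write each heavy part as $Q_{t,U}=\sum_q\alpha_qA_q\otimes B_q$, and call $(A_q)_q$ its *factor*. The $B_q$ are orthonormal and $\sum_q\alpha_q^2\le1$. The factor is obtained from $Q_{t,U}$ by a map of norm at most $4/(\lambda_tw(U))$ on the legs outside $U$. By Lemma 5.4(b), its norm across $V\subset U$ is at most $8w(V)/w(U)$.

Treat $Y_*$ as a term with $U=[j]$, factor $Y_*$, and $\alpha_1=B_1=1$. It obeys the same bound, by Lemma 5.4(a).

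There are at most $2^kk^2$ terms for each $F$, and at most $k^34^k$ in all. For each $r$, stack all factors with $r$ legs into one vector-valued tensor $A^{(r)}$. Squared operator norms are subadditive under stacking. Hence
$$\|A^{(r)}\|_V\le3^k\ \text{ for all }V,\qquad\|A^{(r)}\|_V\le3^k2^{-64k}k^{-32r}\ \text{ for }|V|\le r/2.$$

**Step 3: Hiding the factors.** For $r\ge2$, apply Lemma 5.5 to $A^{(r)}$, move the distinguished leg of each descendant to position $r$, and add the results. Then, for every $r\ge1$, apply $\Pi$ to each leg, and call the outcome $\bar A^{(r)}$.

These operations do not change pairings with symmetric centred tensors. Centring does not increase operator norms, and it multiplies the peak by at most $2^r$. So $\bar A^{(r)}$ satisfies the operator norm hypotheses of Lemma 5.6 with
$$b=k^{11r}3^k,\qquad\theta=k^{-21r}3^k2^{-64k}.$$
The middle term in (5.7) is then at most $T9^k2^{-64k}\le32^{-k}$.

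In Steps 2 and 3, the numbers of terms and of cuts, the inverse levels, and the norms are all at most $k^{O(k)}$, uniformly in $p_0$. For sufficiently small $p_0=k^{-O(k)}$, Lemma 5.3(c) thus applies to both decompositions and gives $p(\bar A^{(r)})\le k^{O(k)}p_0$. Since also $H\le k^{O(k)}$, we can fix $p_0=k^{-O(k)}$ so that the last term in (5.7) is at most $32^{-k}$. Let $h^{(r)}$ be the vector that Lemma 5.6 provides.

For a term $Q=\sum_q\alpha_qA_q\otimes B_q$ whose factor has $r$ legs, put $G_q=\langle B_q,\nabla^{j-r}g\rangle$. Set $\alpha_q=G_q=0$ on the indices of the stack that belong to other terms. Bessel's inequality gives $\|\nabla^eG\|\le M$ for $e\le r+2$, and
$$\langle Q,\nabla^jg\rangle=\sum_q\alpha_q\langle\bar A^{(r)}_q,\nabla^rG_q\rangle.$$
By Lemma 5.6,
$$|\mathbb E\langle Q,\nabla^jg_\varphi(h)\rangle|\le3\cdot32^{-k}M.\tag{5.10}$$

**Step 4: Hiding the influential tuples.** A *decoy* is the following random vector $D$. Select each influential tuple $\xi=(\xi_1,\dots,\xi_u)$ with probability $m(\xi)/\beta$, as mutually exclusive outcomes. Draw fair bits $b_1,\dots,b_u$, and put $D=\sigma\sum_lb_le_{\xi_l}$. With the remaining probability, put $D=0$.

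Call a collection of decoys *disjoint* if no block is met by two of their tuples. Let $h^{(0)}$ be the sum of $n$ independent decoys if they are disjoint, and $0$ otherwise. By Step 1, the second case has probability $\epsilon\le n^2k^2\iota$.

Fix $F^U$, and put $u=|U|$ and $G=\nabla^{j-u}g$. To a decoy whose tuple has length $u$, attach
$$\zeta=\beta(2/\sigma)^u(-1)^{u-\sum_lb_l}F^U(\xi,\cdot),$$
with $\xi$ placed in the legs $U$. To any other decoy attach $\zeta=0$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le L^2$, where $L=\sqrt\beta(2/\sigma)^k$.

Since $G$ is affine in each block, its mixed finite differences across distinct blocks equal its mixed derivatives. For every fixed $h'$ this gives
$$\mathbb E\langle\zeta,G(h'+D)\rangle=\langle F^U,\nabla^jg(h')\rangle.\tag{5.11}$$

Take $n+1$ independent pairs $(D_s,\zeta_s)$. Let $\bar G=G(\sum_sD_s)$ if no block is met more than twice, and $\bar G=0$ otherwise. Then $\|\bar G\|\le M$. Let $E_s$ be the event that the decoys other than $D_s$ are disjoint. By (5.11),
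$$\big|\mathbb E\langle F^U,\nabla^jg(h^{(0)})\rangle-\mathbb E\,\mathbf 1_{E_s}\langle\zeta_s,\bar G\rangle\big|\le M\epsilon.$$
Dropping the indicator costs at most $ML\epsilon$, because $E_s$ is independent of $\zeta_s$. Now average over $s$. The $\zeta_s$ are independent and centred, so
$$|\mathbb E\langle F^U,\nabla^jg_\varphi(h)\rangle|\le M\big(L/\sqrt n+2L\epsilon\big).\tag{5.12}$$
Take $n=\lceil32^{2k}L^2\rceil=k^{O(k)}$. Then choose $C_0$ so that $Ln^2k^2\iota\le32^{-k}$. The right side of (5.12) is at most $3\cdot32^{-k}M$.

Summing (5.10) and (5.12) over the parts of $F$ gives at most $6k^28^{-k}\sqrt{j!}\le4^{-k}\sqrt{j!}$. ∎

### 5.5 Proof of Proposition 5.1

Assume first that the alphabets are finite. Put
$$c_1=\frac1{2C_0+2},\qquad c=\frac{c_1}4,\qquad k=\lfloor c_1\ell\rfloor,\qquad\delta=\frac{\tau}{2\ell}.$$
For large $d$ we have $k\ge k_0$, $K\le2^k$ and $k^{-2}\le\delta\le1/2$.

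Let $f=\sum_{S\ne\emptyset}f_S$ be the Hoeffding decomposition [14]. Thus $f_S$ depends only on $x_S$ and has mean zero in each of its variables. The set
$$J=\Big\{i:\sum_{S\ni i,\ |S|\le k}\|f_S\|^2>\iota\Big\}$$
has at most $k/\iota\le\sqrt d$ elements. The patch first overwrites $J$ with fresh samples from the $\nu_i$. The resulting input still has law $\mu$, and conditioning on it replaces $f$ by $\sum_{S\cap J=\emptyset}f_S$. We may therefore assume that $f_S=0$ whenever $S$ meets $J$.

Form the tensors $F_1,\dots,F_k$ of (5.2) for each of the $K$ components of $f$. They satisfy the hypotheses of Proposition 5.2. Let $h$ be the resulting random vector, and replace it by $\Pi h$.

Given $h$, overwrite each coordinate $i$ independently with probability $\delta$, using a sample from $(1+h_i/\delta)\nu_i$. This is a probability measure because $h_i$ is centred and $h_i\ge-\delta$. The patched input has law $\mu_h$. A term $f_S$ contributes only when no coordinate of $S$ is overwritten, so
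$$\mathbb E\big[\langle f(x),\varphi(x^z)\rangle\mid h\big]=\sum_S(1-\delta)^{|S|}\int\langle\tilde f_S,\varphi\rangle\,d\mu_h.$$

By (5.1) and orthogonality, the terms with $|S|>k$ total at most $(1-\delta)^{(k+1)/2}\le e^{-c\tau}$ in absolute value. By (5.2) and Proposition 5.2, the expectation of the other terms is at most $Kk4^{-k}\le k2^{-k}$ in absolute value.

By Chebyshev's inequality, the size of the patch, including $J$, exceeds $2\delta d=\tau d/\ell$ with probability at most $4/(\delta d)$. On that event we use the empty patch instead. For large $d$ the total bound is
$$e^{-c\tau}+k2^{-k}+\frac8{\delta d}\le e^{-c\tau}+\tfrac12e^{-c\ell}.$$

For general alphabets, approximate $f$ in $L^2$ to within $e^{-c\ell}/2$ by its conditional expectation on a product of finite partitions. Apply the finite case to the cells of positive measure. Replace each cell in the patch by an independent sample from $\nu_i$ conditioned on that cell. Given the positions and all the cells, the coordinates of $x^z$ are independent with these conditional laws. So $\varphi$ may also be replaced by its conditional expectation, and the bound follows. ∎

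### 5.6 Proof of Theorem 2.1

**Proof of (i): Every classifier fails.** Put
$$f_a(x)=\mathbb P(y=a\mid x)-\mathbb P(y=a),\qquad\varphi_a=\mathbf 1\{\psi=a\}-1/K.$$
Then $\|f\|^2\le1-1/K$, $|\varphi|^2=1-1/K$ and $\sum_af_a=0$. For any patch independent of $(x,y)$,
$$\mathbb P(\psi(x^z)=y)=\sum_a\mathbb P(y=a)\,\mathbb P(\psi(x^z)=a)+\mathbb E\langle f(x),\varphi(x^z)\rangle.$$
Apply Proposition 5.1 after normalising $f$ and $\varphi$.

**Proof of (ii): The scale is optimal.** Fix $s>0$. Let $\delta=\tau/\ell$, and let $k$ be the least odd integer with $k\ge(1+s)\ell$. Take $\Theta\in(\mathbb R^d)^{\otimes k}$ with independent standard Gaussian entries, and put
$$P(x)=d^{-k/2}\langle\Theta,x^{\otimes k}\rangle,\qquad\psi_d=\operatorname{sign}P.$$
The covariance of $P$ is $(\langle x,x'\rangle/d)^k$. The function $P$ is odd and almost surely has no zero on the cube, so $\psi_d$ is balanced.

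Let $\chi(a,b)=1$ if $ab\le0$, and $\chi(a,b)=(1-\min(|a|,|b|)/s)_+$ otherwise. This function is $1/s$-Lipschitz in each variable. For a patch $z$ of size at most $\delta d$, the fooling rate is at most
$$\Psi_z(\Theta)=\mathbb E_x\,\chi(P(x),P(x^z)).$$

With probability $1-o(1)$ over $x$, the patch changes at most $\delta d/2+d^{2/3}$ coordinates. For such $x$, the standard Gaussians $P(x)$ and $P(x^z)$ have correlation at least $e^{-(1+s)\tau}-o(1)$. Standard Gaussians with correlation $\rho$ differ in sign with probability $\arccos(\rho)/\pi$. Hence, uniformly in $z$,
$$\mathbb E\Psi_z\le\pi^{-1}\arccos(e^{-(1+s)\tau})+2s+o(1).$$

Let $\kappa^2$ be the largest value of $\mathbb E_xP(x^z)^2$ over deterministic unit tensors $\Theta$ and admissible patches, including the empty one. For each $z$, the maximum over $\Theta$ is the top eigenvalue of the kernel $(\langle x^z,x'^z\rangle/d)^k$ on the uniform cube. Schur's test and Khintchine's inequality give
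$$\kappa^2\le\max_{z,x}\mathbb E_{x'}\big|\langle x^z,x'^z\rangle/d\big|^k\le\big(\delta+\sqrt{k/d}\big)^k=d^{-1-s+o(1)}.$$

Each $\Psi_z$ is $2\kappa/s$-Lipschitz in $\Theta$. By Gaussian concentration, it exceeds its mean by $s$ with probability at most $\exp(-s^4/(8\kappa^2))$. There are at most $3^d$ patches, so for large $d$ some $\Theta$ avoids all these events. Letting $s\to0$ slowly completes the proof. ∎

### 5.7 Proof of Theorem 3.1

Put $\tau=(2c)^{-1}\log(512/\varepsilon)$ and $\eta=2e^{-c\tau}$. If $\tau>\ell$ or $d<d_0$, then for large $C$ we may overwrite all coordinates, and the claim is trivial. Assume otherwise.

For a random patch $z$ of size at most $\tau d/\ell$, put $q(x)=\mathbb E_z\psi(x^z)$. As the law of $z$ varies, the functions $q-\mathbb Eq$ form a convex subset of $L^2(\mu)$. Suppose that all of them have norm greater than $2\eta$. Normalising the element of least norm in the closure then gives a mean-zero unit vector $f$ with $\langle f,q\rangle\ge2\eta$ for every $q$. This contradicts Proposition 5.1.

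So some random patch has $\operatorname{Var}q\le4\eta^2$. Choose $b$ with $\mathbb P(\psi(x^z)=b)\ge1/2$. By Chebyshev's inequality,
$$\mathbb P_z(\psi(x^z)=b)\ge1/4$$
for all $x$ outside a set of measure at most $64\eta^2=\varepsilon/2$.

Draw $n=\lceil4\log(2/\varepsilon)\rceil$ independent copies of $z$. The expected measure of the inputs on which all of them fail is at most $\varepsilon/2+(3/4)^n\le\varepsilon$. Some choice of the $n$ patches therefore satisfies the theorem. ∎

## References

[1] M. Ajtai and N. Linial. The influence of large coalitions. *Combinatorica*, 1993.

[2] J. Bourgain. Appendix to E. Friedgut, Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 1999.

[3] T. Brown, D. Mané, A. Roy, M. Abadi and J. Gilmer. Adversarial patch. arXiv:1712.09665, 2017.

[4] S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.

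[5] E. Chattopadhyay and M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. Preprint, 2026.

[6] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[7] E. Dohmatob, C. Guo and M. Goibert. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779, 2022.

[8] A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

[9] Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami and D. Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. *ICALP*, 2019.

[10] E. Friedgut. Influences in product spaces: KKL and BKKKL revisited. *Combin. Probab. Comput.*, 2004.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[12] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.

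[13] H. Hatami. A structure theorem for Boolean functions with small total influences. *Ann. of Math.*, 2012.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[15] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[16] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543, 2012.

[17] P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

[18] S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. *AAAI*, 2019.

[19] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi and P. Frossard. Universal adversarial perturbations. *CVPR*, 2017.

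[20] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard and S. Soatto. Robustness of classifiers to universal perturbations: a geometric perspective. arXiv:1705.09554, 2017.

[21] I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 2009.

[22] A. Shafahi, W. R. Huang, C. Studer, S. Feizi and T. Goldstein. Are adversarial examples inevitable? *ICLR*, 2019.

[23] O. Sutton, Q. Zhou, I. Tyukin, A. Gorban, A. Bastounis and D. Higham. How adversarial attacks can disrupt seemingly stable accurate classifiers. arXiv:2309.03665, 2023.

[24] E. Wallace, S. Feng, N. Kandpal, M. Gardner and S. Singh. Universal adversarial triggers for attacking and analyzing NLP. *EMNLP*, 2019.

[25] C. Zhang, P. Benz, C. Lin, A. Karjauv, J. Wu and I. S. Kweon. A survey on universal adversarial attack. *IJCAI*, 2021.
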